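\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\LinReg}{LinReg}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}

\title{An Elementary Proof of Fast Rates for Linear Swap Regret in Polyhedral Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{pm2026} on linear swap regret in
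self-play. It states that efficient deterministic uncoupled dynamics have regret
$\widetilde{\cO}(\poly(D)T^{1/3})$ in polyhedral games of description length $D$,
and regret $\cO(n^2M^4\log T)$ in $n$-player extensive-form games with at most $M$
terminal sequences per player. The difficulty lies in showing that the fixed point
of a deviation matrix moves slowly with the matrix. For general polytopes we derive
this from two applications of the Cauchy--Schwarz inequality. For extensive-form
games we use an induction that changes one block row or block column at a time.
The algorithm is unchanged, the polynomial bit complexity is included, and the
extensive-form bound improves to $\cO(n^2M^3\log T)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
The strength of a no-regret guarantee depends on the deviations it rules out.
\emph{Linear swap regret} allows every affine map of a player's strategy polytope
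into itself. On a simplex this is ordinary swap regret. In an extensive-form game
(EFG) the class contains the trigger deviations and coincides with the untimed
communication deviations \citep{farina2023,zhang2024}. Against an adversary,
efficient algorithms guarantee regret of order $\sqrt T$ over $T$ rounds, even on
polytopes with exponentially many vertices
\citep{farina2023,daskalakis2025,anagnostides2026}.

\citet{pm2026} showed that self-play is much faster. Their algorithm, ORBITS,
learns a positive matrix representing a deviation and plays a fixed point of that
matrix. Its analysis rests on two estimates for the sensitivity of the fixed point.
The estimate for general polytopes uses exponential families of random affine maps
and the self-concordance of the entropic barrier. The estimate for EFGs uses a trace
inequality for resolvents, an adjugate formula for the Perron vector, and
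Bernstein's inequality for polynomials. Yet the algorithm itself involves only
positive matrices whose entries change by small factors. This suggests a question.

\begin{center}\itshape
\textbf{\textup{Q:}} Do the fast rates follow from entrywise comparisons
of positive matrices alone?
\end{center}

We show that they do, and that the resulting bounds are sharper.

\begin{theorem}[Main results]\label{thm:main}
Consider an $n$-player multi-affine game of description length $D$, with losses in
$[-1,1]$, compact rational strategy polytopes given by inequalities
($H$-polytopes), and polynomial-time full-information feedback. Let $M$ be the
largest number of inequalities of any player or, in a perfect-recall EFG, the
largest number of terminal sequences. Fix a horizon $T\ge1$ and put
$r=\lceil(T+1)^{1/3}\rceil$. Algorithm~\ref{alg:orbits} has deterministic uncoupled
implementations, using $\poly(D,\log(T+1))$ bit operations per round, under which
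every player $i$ satisfies
\[
\LinReg_i(T)\le
\begin{cases}
6n^2M^2r\log(T+1)+2nr+6n&\text{on compact $H$-polytopes},\\
32n^2M^3\log(T+1)+6n&\text{in perfect-recall EFGs}.
\end{cases}
\]
\end{theorem}

This contains Theorem~1 of \citet{pm2026}; Table~\ref{tab:comparison} compares the
two. The proof assumes nothing from that paper. Its outside ingredients are linear
programming (LP), Brouwer's theorem for affine maps and, for the running time, the
ellipsoid method.

\paragraph{Technical overview.}
We measure the change between two positive matrices by one number $\delta$, the
largest relative change of an entry. Comparing the log barrier at the two matrices
and at their midpoint puts a negative multiple of $\delta^2$ into the regret bound.
This comparison also works for approximate minimizers, so finite precision needs no
second regret analysis. It remains to show that the fixed point is Lipschitz
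in~$\delta$.

On a general polytope, ORBITS mixes its matrix with a constant map of weight
$\lambda$, called the reset. We look at the coordinatewise geometric mean of two
fixed points. Geometric and arithmetic means agree to first order, so this vector
satisfies the fixed-point equation of the midpoint matrix as an inequality, up to a
factor $1-\delta^2$. It therefore has mass at least $1-\delta^2/\lambda$, which
forces the two fixed points to be within $\cO(\delta/\sqrt\lambda)$.

In an EFG, the strategy polytope is the product or the join of two smaller ones.
The two block rows of a deviation can be chosen independently in a product, and the
two block columns can be chosen independently in a join. We thus pass from one
matrix to another in two steps, keeping half of the matrix fixed in each.
Eliminating the fixed half leaves the same problem on a smaller polytope, with no
increase in $\delta$. The costs of the two steps add, so the Lipschitz constant is
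linear in the number of terminal sequences.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\caption{Two analyses of ORBITS for $T\ge2$. Here $d$ is the largest dimension of a
strategy polytope.}\label{tab:comparison}
\medskip
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
&\citet{pm2026}&\textbf{This work}\\
\midrule
Regret, $H$-polytopes&$\cO(n^2d^2M^2T^{1/3}\log T)$&$\cO(n^2M^2T^{1/3}\log T)$\\
Regret, EFGs&$\cO(n^2M^4\log T)$&$\cO(n^2M^3\log T)$\\
Stability with reset&Entropic barrier, self-concordance, random compositions,
Pinsker&Cauchy--Schwarz\\
Stability on treeplexes&Recursive norm, resolvent trace, adjugate, Bernstein,
integration&Block replacement and elimination\\
Inexact iterates&Comparison with exact shadow iterates&Covered by the regret bound\\
\bottomrule
\end{tabularx}
\end{table}

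\section{Further Related Work}\label{sec:related}
\paragraph{Fast rates from stable fixed points.}
The algorithm, the matrix lift of Proposition~\ref{prop:lift}, and the plan of
reducing regret to fixed-point stability are taken from \citet{pm2026}. They build
on the reduction of \citet{gordon2008} and on optimistic learning
\citep{rakhlin2013,syrgkanis2015}. Combining a log barrier with the nonnegativity of
swap regret is due to \citet{anagnostides2022}, and the telescoping identity we use
is standard \citep{orabona2019}. Multiplicative stability of fixed points was used
for swap regret by \citet{chen2020} and for trigger regret by
\citet{anagnostides2023}.

\paragraph{Entrywise perturbation of Markov chains.}
On a simplex, Theorem~\ref{thm:treeplex} is, up to a constant factor in the exponent,
the bound of \citet{ocinneide1993} for stationary distributions. Changing the
transitions of one state at a time is a familiar device in that literature
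\citep{hunter1991,ocinneide1993}, and our reduced matrix is then the stochastic
complement \citep{meyer1989}. \citet{pm2026} also take Schur complements along the
tree, and splice block columns, inside the proof of their trace inequality. We apply
these operations directly to the two deviations being compared.

\paragraph{Hellinger affinity.}
\citet{kazakos1978} compared the trajectory laws of two Markov chains through the
entrywise geometric mean of their transition matrices; see also
\citet{daskalakis2018}. Lemma~\ref{lem:reset} adapts this idea to matrices that
preserve a polytope and need not be stochastic.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Polytopes.}
Inequalities between vectors or matrices are entrywise, and \emph{positive} means
that all entries are strictly positive. A polytope is in \emph{standard form} if it
is a bounded set $P=\{s\in\R^m_+:Es=h\}$ containing a positive point $s^0$. In that
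case $\aff P=\{s:Es=h\}$. We write $\cone P=\{\alpha s:\alpha\ge0,\ s\in P\}$ and,
for $x,y\in P$,
\[
\|x-y\|_P=\sup\{|f(x)-f(y)|:\ f:P\to[0,1]\text{ affine}\}.
\]

\paragraph{Polyhedral games and linear swap regret.}
Player $i$ has a polytope $P_i$ and a loss $L_i:\prod_jP_j\to[-1,1]$ that is affine
in each argument. In round $t$ it plays $x_i^t\in P_i$ and then receives a vector
$\ell_i^t$ such that
\[
\langle\ell_i^t,u-v\rangle=L_i(u,x_{-i}^t)-L_i(v,x_{-i}^t)\qquad(u,v\in P_i).
\]
Feedback is \emph{polynomial-time} if, at a rational profile, this vector can be
obtained to any requested number of bits in polynomial time. Dynamics are
\emph{uncoupled} if each player uses only its own polytope and feedback, together
with $n$, $M$ and $T$. The linear swap regret is
\[
\LinReg_i(T)=\max_{\phi:P_i\to P_i\text{ affine}}\
\sum_{t=1}^T\langle\ell_i^t,x_i^t-\phi(x_i^t)\rangle .
\]
It is nonnegative, since $\phi$ may be the identity, and it is invariant under
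affine changes of coordinates. Players with a single strategy have no regret and are
ignored. Passing to slack coordinates, we may therefore assume that each
$P_i\subseteq\R^{m_i}$ is in standard form with $m_i\le M$
(Appendix~\ref{app:polyhedral}).

\paragraph{Extensive-form games.}
A \emph{treeplex} \citep{hoda2010} is a polytope obtained from copies of
$\{1\}\subset\R$ by repeatedly forming products $P\times P'$ and joins
\[
P*P'=\{(\alpha u,(1-\alpha)v):\ \alpha\in[0,1],\ u\in P,\ v\in P'\}.
\]
A perfect-recall EFG is multi-affine in the players' realization plans
\citep{koller1996}. For such a game our coordinates are the weights of a player's
$m_i$ terminal sequences, those after which it never moves again. Each $P_i$ is then
a treeplex, and every treeplex is in standard form (Appendix~\ref{app:polyhedral}).

\section{Algorithmic Framework}\label{sec:algorithm}
\paragraph{The matrix lift.}
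For $P\subseteq\R^m$ in standard form, the learner's domain and regularizer are
\[
\cZ(P)=\{A\in\R_+^{m\times m}:AP\subseteq P\},\qquad R(A)=-\sum_{a,b}\log A_{ab}.
\]
The following routine facts are proved in Appendix~\ref{app:polyhedral}.

\begin{proposition}[Deviations as nonnegative matrices]\label{prop:lift}
Let $P$ be in standard form.
\begin{enumerate}[label=\textup{(\roman*)},nosep,leftmargin=*]
\item Some positive vector $w$ satisfies $w^\top s=1$ on $P$. Every affine
$f:P\to\R_+$ can be written as $f(s)=g^\top s$ with $g\ge0$.
\item $\cZ(P)$ is bounded, is the nonnegative part of an affine space, and contains
the positive matrix $s^0w^\top$. Its elements induce all affine self-maps of $P$.
\item For positive $A\in\cZ(P)$, $q\in P$ and $\lambda\in[0,1)$, the equation
$x=(1-\lambda)Ax+\lambda q$ has exactly one solution $x_A^\lambda$ in $\aff P$.
This solution is positive and lies in $P$.
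\end{enumerate}
\end{proposition}

\paragraph{The dynamics.}
Algorithm~\ref{alg:orbits} is ORBITS with an explicit tolerance in the minimization.
Our bounds hold for every choice within that tolerance, and in particular for exact
minimizers. All players use the same $\lambda$ and $\gamma$.

\begin{algorithm}[ht]
\caption{ORBITS \citep{pm2026}, with the player index omitted}\label{alg:orbits}
\begin{algorithmic}[1]
\Require polytope $P$, reset point $q\in P$, parameters $\lambda\in[0,1)$ and $\gamma>0$
\State $c^0\gets0$
\For{$t=1,\dots,T$}
\State $F^t\gets\gamma R+\sum_{\tau<t}c^\tau+c^{t-1}$
\State Choose a positive $A^t\in\cZ(P)$ with
$F^t(A^t)\le F^t(A)+1/T$ for all positive $A\in\cZ(P)$\label{line:min}
\State Play $x^t=x_{A^t}^\lambda$ and receive $\ell^t$
\State Define the linear cost $c^t(A)=(1-\lambda)\langle\ell^t,Ax^t\rangle$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:analysis}
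For positive matrices $A,B$ with midpoint $\bar A=(A+B)/2$, define
\[
\delta_{ab}=\frac{|A_{ab}-B_{ab}|}{A_{ab}+B_{ab}},\qquad
\delta(A,B)=\max_{a,b}\delta_{ab}<1.
\]
We will use twice the identity
\begin{equation}\label{eq:means}
A_{ab}B_{ab}=(1-\delta_{ab}^2)\,\bar A_{ab}^2 .
\end{equation}
Call a player \emph{$K$-stable} if $\|x_A^\lambda-x_B^\lambda\|_P\le K\delta(A,B)$
for all positive $A,B\in\cZ(P)$. Section~\ref{sec:general} bounds regret in terms of
$K$. Sections~\ref{sec:reset} and~\ref{sec:efg} supply $K$ in the two settings.

\subsection{General regret bound}\label{sec:general}
The quantity $\delta$ controls both the convexity of the barrier and the change in a
linear cost.

\begin{lemma}[Midpoint estimates]\label{lem:midpoint}
Let $A,B\in\cZ(P)$ be positive and $\delta=\delta(A,B)$. Then
\textup{(i)} $R(A)+R(B)-2R(\bar A)\ge\delta^2$, and
\textup{(ii)} $B-A=\delta\,(U-V)$ for some $U,V\in\cZ(P)$.
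\end{lemma}
\begin{proof}
By~\eqref{eq:means}, the left side of (i) equals
$-\sum_{a,b}\log(1-\delta_{ab}^2)\ge\delta^2$. For (ii), assume $\delta>0$ and take
$U,V=\bar A\pm(B-A)/(2\delta)$. These are affine combinations of $A$ and $B$, and
they are nonnegative by the definition of $\delta$.
\end{proof}

\begin{theorem}[Regret of stable players]\label{thm:regret}
If all players are $K$-stable and follow Algorithm~\ref{alg:orbits} with
$\gamma\ge4nK$, then
\[
\max_i\LinReg_i(T)\le\sum_i\LinReg_i(T)\le\gamma nM^2\log(T+1)+2n\lambda T+6n.
\]
\end{theorem}
\begin{proof}
Fix a player $i$ and omit its index where possible. For $U,V\in\cZ(P_i)$,
\begin{equation}\label{eq:gap}
c^t(U-V)=(1-\lambda)\bigl[L_i(Ux_i^t,x_{-i}^t)-L_i(Vx_i^t,x_{-i}^t)\bigr]\in[-2,2].
\end{equation}
Let $C\in\cZ(P_i)$ be a best deviation in hindsight, and define the positive matrix
$A^{T+1}=(TC+A^1)/(T+1)$. The fixed-point equation gives
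\[
\langle\ell^t,x^t-Cx^t\rangle
=c^t(A^t-A^{T+1})+\frac{c^t(A^1-C)}{T+1}+\lambda\langle\ell^t,q-Cx^t\rangle,
\]
and hence
\begin{equation}\label{eq:gordon}
\LinReg_i(T)\le\sum_{t=1}^Tc^t(A^t-A^{T+1})+2+2\lambda T.
\end{equation}
Put $G^t=\gamma R+\sum_{\tau\le t}c^\tau$. Since $G^t=G^{t-1}+c^t$, telescoping yields
\begin{equation}\label{eq:telescope}
\sum_{t=1}^Tc^t(A^t-A^{T+1})
=\gamma\bigl[R(A^{T+1})-R(A^1)\bigr]-\sum_{t=1}^T\bigl[G^t(A^{t+1})-G^t(A^t)\bigr].
\end{equation}
The first bracket is at most $M^2\log(T+1)$, because $A^{T+1}\ge A^1/(T+1)$.

To bound the other brackets, write $G^t=F^t+e^t$ with $e^t=c^t-c^{t-1}$, and set
$\delta_i^t=\delta(A_i^t,A_i^{t+1})$ and $S^t=\sum_j\delta_j^t$. If $\bar A$ is the
midpoint of $A^t$ and $A^{t+1}$, then Lemma~\ref{lem:midpoint}(i) and
line~\ref{line:min} give
\begin{equation}\label{eq:gain}
F^t(A^{t+1})-F^t(A^t)\ge\gamma(\delta_i^t)^2+2\bigl[F^t(\bar A)-F^t(A^t)\bigr]
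\ge\gamma(\delta_i^t)^2-2/T.
\end{equation}
The expression in~\eqref{eq:gap} is a multi-affine function of the profile with
values in $[-2,2]$. Changing one player's strategy at a time, we get for $t\ge2$
\[
|e^t(U-V)|\le4\sum_j\|x_j^t-x_j^{t-1}\|_{P_j}\le4KS^{t-1}.
\]
By Lemma~\ref{lem:midpoint}(ii), $|e^t(A^{t+1}-A^t)|$ is therefore at most
$4K\delta_i^tS^{t-1}$ for $t\ge2$. For $t=1$ it is at most $2$. Combining this with
\eqref{eq:gordon}--\eqref{eq:gain} and summing over players,
\[
\sum_i\LinReg_i(T)\le\gamma nM^2\log(T+1)+2n\lambda T+6n
+4K\sum_{t=2}^TS^tS^{t-1}-\gamma\sum_{i,t}(\delta_i^t)^2.
\]
Finally $\sum_{t\ge2}S^tS^{t-1}\le\sum_t(S^t)^2\le n\sum_{i,t}(\delta_i^t)^2$, so the
last two terms have a nonpositive sum. The bound on the maximum follows because every
regret is nonnegative.
\end{proof}

\subsection{Arbitrary \texorpdfstring{$H$}{H}-polytopes: a geometric mean}\label{sec:reset}
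With a reset, the stability constant does not depend on the polytope.

\begin{lemma}[Stability with a reset]\label{lem:reset}
For $0<\lambda<1$ and positive $A,B\in\cZ(P)$,
\[
\|x_A^\lambda-x_B^\lambda\|_P\le\sqrt{2/\lambda}\;\delta(A,B).
\]
\end{lemma}
\begin{proof}
Write $x=x_A^\lambda$, $y=x_B^\lambda$ and $\delta=\delta(A,B)$, and let
$z_a=\sqrt{x_ay_a}$. The fixed-point equations express $x_a$ and $y_a$ as sums of
nonnegative terms, so Cauchy--Schwarz gives
\[
z_a\ge(1-\lambda)\sum_b\sqrt{A_{ab}B_{ab}}\;z_b+\lambda q_a.
\]
By~\eqref{eq:means}, it follows that $z\ge\theta\bar Az+\lambda q$ with
$\theta=(1-\lambda)(1-\delta^2)$. Iterating,
\begin{equation}\label{eq:series}
z\ge\lambda\sum_{k\ge0}\theta^k\bar A^kq.
\end{equation}
Let $f:P\to[0,1]$ be affine. By Proposition~\ref{prop:lift}(i), $f(s)=g^\top s$ and
$1-f(s)=\tilde g^\top s$ with $g,\tilde g\ge0$. The vector $v=g+\tilde g$ satisfies
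$v^\top s=1$ on $P$. Every $\bar A^kq$ lies in $P$, so~\eqref{eq:series} gives
\[
\mu:=v^\top z\ge\frac{\lambda}{1-\theta}\ge\frac{\lambda}{\lambda+\delta^2}
\ge1-\frac{\delta^2}{\lambda}.
\]
Now $2|f(x)-f(y)|=|(g-\tilde g)^\top(x-y)|\le\sum_av_a|x_a-y_a|$. A second
application of Cauchy--Schwarz yields
\begin{align*}
|f(x)-f(y)|^2
&\le\frac14\Bigl(\sum_av_a(\sqrt{x_a}-\sqrt{y_a})^2\Bigr)
\Bigl(\sum_av_a(\sqrt{x_a}+\sqrt{y_a})^2\Bigr)\\
&=1-\mu^2\le2(1-\mu)\le2\delta^2/\lambda.\qedhere
\end{align*}
\end{proof}

\paragraph{Parameter choice and regret.}
Take $\lambda=r^{-2}$ and $\gamma=6nr$. Every player is $K$-stable with
$K=\sqrt2\,r$, so $\gamma\ge4nK$. Since $\lambda T\le r$, Theorem~\ref{thm:regret}
gives the first bound of Theorem~\ref{thm:main}.

\subsection{Perfect-recall EFGs: one block at a time}\label{sec:efg}
Here $\lambda=0$, and $s_A=x_A^0$ is the unique fixed point of $A$ in $P$. In this
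subsection the subscripts $1$ and $2$ refer to blocks of coordinates. A treeplex
other than $\{1\}$ is the product or the join of treeplexes $P_1\subseteq\R^{m_1}$
and $P_2\subseteq\R^{m_2}$, and we partition matrices accordingly. We first check
that solving for the second block leaves a deviation on the first.

\begin{lemma}[Eliminating a block]\label{lem:eliminate}
Let $P$ be $P_1\times P_2$ or $P_1*P_2$, and let $A\in\cZ(P)$ be positive. Then
$N=(I-A_{22})^{-1}$ exists and is nonnegative, and
\[
\widehat A=A_{11}+A_{12}NA_{21}
\]
is a positive element of $\cZ(P_1)$. Moreover, $s_A$ is a positive multiple of
$(s_{\widehat A},\,NA_{21}s_{\widehat A})$.
\end{lemma}
\begin{proof}
Write $s_A=(x_1,x_2)$. Then $x_2>0$ and $A_{22}x_2=x_2-A_{21}x_1<x_2$, so the powers
of $A_{22}$ decay geometrically. Hence $N=\sum_{k\ge0}A_{22}^k\ge0$ and
$\widehat A>0$. Fix $u\in P_1$ and put $v=NA_{21}u$. Then
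\[
A(u,v)=(\widehat Au,v),
\]
and the iterates of $\psi(y)=A_{21}u+A_{22}y$ converge to $v$ from any starting point.

For a product, $\psi$ maps $P_2$ into itself, so $v\in P_2$. Thus $(u,v)$ and its
image lie in $P$, and $\widehat Au\in P_1$.

For a join, $A$ preserves the closed set $\cone P=\cone P_1\times\cone P_2$. So
$\psi$ maps $\cone P_2$ into itself, which gives $v\in\cone P_2$ and then
$\widehat Au\in\cone P_1$. Let $w_1,w_2$ be the vectors of
Proposition~\ref{prop:lift}(i) for $P_1,P_2$. The functional $(w_1,w_2)$ equals $1$
on $P$, so $A$ preserves its value on $\cone P$. Therefore
$w_1^\top\widehat Au=w_1^\top u=1$, and again $\widehat Au\in P_1$.

In both cases $(u,v)$ is a nonzero point of $\cone P$, and for $u=s_{\widehat A}$ it
is fixed by $A$.
\end{proof}

Call two matrices \emph{$\rho$-close}, for $\rho\ge1$, if $A/\rho\le B\le\rho A$.
For positive vectors $x,y$, let
\[
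\kappa(x,y)=\frac{\max_a(y_a/x_a)}{\min_a(y_a/x_a)}.
\]
Its logarithm is Hilbert's projective metric. We need only that $\kappa$ is unchanged
by rescaling either vector and that $\kappa(x,y)\le\kappa(x,z)\kappa(z,y)$.

\begin{theorem}[Multiplicative stability on treeplexes]\label{thm:treeplex}
Let $P\subseteq\R^m$ be a treeplex and let $A,B\in\cZ(P)$ be positive. If $A$ and $B$
are $\rho$-close, then
\begin{equation}\label{eq:hilbert}
\kappa(s_A,s_B)\le\rho^{4(m-1)}.
\end{equation}
Consequently $\|s_A-s_B\|_P\le8m\,\delta(A,B)$.
\end{theorem}
\begin{proof}
We prove~\eqref{eq:hilbert} by induction on $m$. For $m=1$ both sides equal $1$.
Otherwise define
\[
C=\begin{pmatrix}B_{11}&B_{12}\\A_{21}&A_{22}\end{pmatrix}\ \text{ if }P=P_1\times P_2,
\qquad
C=\begin{pmatrix}B_{11}&A_{12}\\B_{21}&A_{22}\end{pmatrix}\ \text{ if }P=P_1*P_2.
\]
Then $C\in\cZ(P)$. Indeed, membership in a product is checked on each output block
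separately. A join is the convex hull of $P_1\times\{0\}$ and $\{0\}\times P_2$, on
which $C$ agrees with $B$ and with $A$, respectively. Clearly $C$ is positive and
$\rho$-close to both $A$ and $B$.

Apply Lemma~\ref{lem:eliminate} to $A$ and $C$. Since $C_{22}=A_{22}$, they have the
same $N$:
\[
\widehat A=A_{11}+A_{12}NA_{21},\qquad\widehat C=C_{11}+C_{12}NC_{21}.
\]
They also share one off-diagonal block, so only one factor changes in each term.
Hence $\widehat A$ and $\widehat C$ are again $\rho$-close. By induction,
$\alpha s_{\widehat A}\le s_{\widehat C}\le\beta s_{\widehat A}$ for some
$\alpha,\beta>0$ with $\beta/\alpha\le\rho^{4(m_1-1)}$. It follows that
\[
(\alpha/\rho)\,NA_{21}s_{\widehat A}\le NC_{21}s_{\widehat C}
\le\beta\rho\,NA_{21}s_{\widehat A},
\]
and the last assertion of Lemma~\ref{lem:eliminate} gives
$\kappa(s_A,s_C)\le\rho^2\beta/\alpha\le\rho^{4m_1-2}$.

The matrices $C$ and $B$ share their first diagonal block and one off-diagonal block.
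The same argument with the blocks exchanged gives $\kappa(s_C,s_B)\le\rho^{4m_2-2}$.
Multiplying the two bounds proves~\eqref{eq:hilbert}.

For the consequence, put $\delta=\delta(A,B)$ and take $\rho=(1+\delta)/(1-\delta)$,
so that $1-1/\rho\le2\delta$. Since $w^\top s_A=w^\top s_B$, some coordinate of $s_B$
is at least the corresponding coordinate of $s_A$. Thus~\eqref{eq:hilbert} implies
$s_B\ge\rho^{-4m}s_A$. By Proposition~\ref{prop:lift}(i), every affine
$f:P\to[0,1]$ then satisfies $f(s_B)\ge\rho^{-4m}f(s_A)$, and so
\[
f(s_A)-f(s_B)\le1-\rho^{-4m}\le4m(1-1/\rho)\le8m\delta.
\]
The same bound holds with $A$ and $B$ exchanged.
\end{proof}

\paragraph{Parameter choice and regret.}
Take $\lambda=0$ and $\gamma=32nM$. Every player is $8M$-stable, so
Theorem~\ref{thm:regret} gives the second bound of Theorem~\ref{thm:main}. In both
settings the values of $\gamma$ chosen by \citet{pm2026} are larger than ours, so
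Theorem~\ref{thm:regret} also recovers their rates with their parameters.

\subsection{Per-iteration complexity}\label{sec:complexity}
Theorem~\ref{thm:regret} already allows an error of $1/T$ in each minimization. An
implementation therefore only has to produce a rational matrix satisfying
line~\ref{line:min} and solve a linear system for its fixed point.
Appendix~\ref{app:precision} does this in $\poly(D,\log(T+1))$ bit operations, by
storing rounded costs and calling the ellipsoid method once per round. This completes
the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
Both rates for ORBITS follow from entrywise comparisons. With a reset, the fixed point
has Lipschitz constant $\sqrt{2/\lambda}$ on every polytope. On a treeplex it has
Lipschitz constant $8m$ without a reset, and each coordinate is stable in relative
terms. The induction needs the independent block rows or columns that products and
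joins provide. It does not settle the question of \citet{pm2026} whether
polylogarithmic regret is efficiently attainable on all $H$-polytopes.

\appendix

\section{Coordinates and the Matrix Lift}\label{app:polyhedral}
\begin{proof}[Proof of Proposition~\ref{prop:lift}]
(i) By LP duality, every affine $f$ on $P=\{s\ge0:Es=h\}$ has the form
$f(s)=g^\top s+\min_Pf$ with $g\ge0$. For $f(s)=-\mathbf 1^\top s$, this says that
$(g+\mathbf 1)^\top s$ is a positive constant on $P$, and rescaling gives $w$. For
$f\ge0$, absorb the constant by using the vector $g+(\min_Pf)w$.

(ii) A nonnegative $A$ maps $P$ into $P$ exactly when $EAs=h$ for every $s$ in an
affine basis of $\aff P$. These are linear equations in $A$, and $s^0w^\top$ satisfies
them. From $w^\top As^0=1$ we get
\begin{equation}\label{eq:bounded}
A_{ab}\le1/(w_as_b^0)\qquad(A\in\cZ(P)).
\end{equation}
Applying (i) to each coordinate of an affine self-map gives the rows of a nonnegative
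matrix that induces it.

(iii) The map $x\mapsto(1-\lambda)Ax+\lambda q$ sends every point of $P$ to a positive
point of $P$, and it has a fixed point there by Brouwer's theorem. If it had a second
fixed point in $\aff P$, it would fix the line through the two. Since $P$ is bounded,
this line contains a point of $P$ with a zero coordinate, a contradiction.
\end{proof}

\paragraph{General polytopes.}
Let $Q$ be a compact $H$-polytope with more than one point. The inequalities that are
tight on all of $Q$ define $\aff Q$. Send each point of $\aff Q$ to its slacks in the
remaining inequalities. This affine map is injective because $Q$ contains no line, and
it takes $Q$ onto the nonnegative part of its range. Averaging one maximizer of each
slack gives a positive point, so the image is in standard form.

\paragraph{Extensive-form games.}
Let $p(j)$ be the player's own sequence leading to its information set $j$. A
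realization plan is a vector $x\ge0$ with $x_\varnothing=1$ and
$x_{p(j)}=\sum_ax_{ja}$ for every $j$. Choose one information set after each
nonterminal sequence and work up from the leaves. This writes every $x_\sigma$ as a sum
of terminal coordinates. Restriction to those coordinates is therefore injective, and
substituting the sums into the constraints describes its image as $\{s\ge0:Es=h\}$.

Let $P_\sigma$ be the set of terminal weights below $\sigma$ when $\sigma$ is given
weight one. Then $P_\sigma=\{1\}$ if $\sigma$ is terminal. Otherwise $P_\sigma$ is the
product, over all $j$ with $p(j)=\sigma$, of the join of the sets $P_{ja}$. Both
operations are associative, so $P_\varnothing$ is a treeplex.

Every treeplex is in standard form, by induction. This is clear for $\{1\}$ and for
products. The join of $P_1$ and $P_2$ contains the positive point $(s_1^0,s_2^0)/2$
and consists of the pairs $(u,v)\ge0$ with
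\[
E_1u=(w_1^\top u)h_1,\qquad E_2v=(w_2^\top v)h_2,\qquad w_1^\top u+w_2^\top v=1.
\]

In both settings, LP and Gaussian elimination compute a player's change of coordinates
and rational data $E,h,s^0,w$ in time $\poly(D)$.

\section{Implementation in Finite Precision}\label{app:precision}
Call a rational number \emph{short} if it has $\poly(D,\log(T+1))$ bits. Our values of
$\lambda$ and $\gamma$ are short, and we take $q=s^0$. We use the following form of the
ellipsoid method \citep[Thm.~4.3.13]{gls1988}.

\begin{quote}
Let $\mathcal K\subset\R^k$ be a convex body given by a membership oracle, a rational
center, and rational inner and outer radii. Let $f:\R^k\to\R$ be a convex function
given by an oracle that evaluates it to any requested accuracy. For rational
$\zeta>0$, a deterministic oracle-polynomial-time algorithm finds a rational point $y$
within distance $\zeta$ of $\mathcal K$ such that $f(y)\le f(x)+\zeta$ whenever the
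ball of radius $\zeta$ about $x$ lies in $\mathcal K$.
\end{quote}

\paragraph{Storing the costs.}
Projecting $\ell^t$ orthogonally onto $\ker E$ changes $c^t$ only by a constant on
$\cZ(P)$, so assume $\ell^t\in\ker E$. Within $\aff P$, the ball of radius
$\min_as_a^0$ about $s^0$ lies in $P$. Hence $\|\ell^t\|_2\le1/\min_as_a^0$, and the
coefficients of $c^t$ have magnitude at most $2^{\poly(D)}$. The player rounds them to
a fixed dyadic grid. By~\eqref{eq:bounded}, a short mesh size makes the error in each
cost at most $1/(4T^2)$ on $\cZ(P)$. The resulting objective $\widetilde F^t$ has short
coefficients, is maintained as a running sum, and satisfies
$|\widetilde F^t-F^t|\le1/(4T)$ on the positive part of $\cZ(P)$.

\paragraph{Computing the matrix.}
Put $J=s^0w^\top$, $\eps=1/(16T(\gamma m^2+T))$ and
$\eta=\frac\eps2\min_{a,b}J_{ab}$. For positive $A\in\cZ(P)$, let
$A'=(1-2\eps)A+2\eps J$. Then $R(A')\le R(A)-m^2\log(1-2\eps)\le R(A)+4\eps m^2$. With
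\eqref{eq:gap}, this gives
\[
F^t(A')\le F^t(A)+4\eps(\gamma m^2+T)=F^t(A)+1/(4T).
\]
Parametrize $\aff\cZ(P)$ by a set of free entries, and apply the quoted theorem to
$\mathcal K=\{A\in\cZ(P):A\ge\eps J\}$. The function is $\widetilde F^t$, with each
$-\log$ continued by its tangent line below $\eta$. Choose a short $\zeta\le1/(4T)$
such that a step of length $\zeta$ changes no entry by more than $\eta$. Then
$\mathcal K$ contains the $\zeta$-balls about $J$ and about every $A'$, and
\eqref{eq:bounded} provides a short outer radius.

The output $A^t$ lies in $\aff\cZ(P)$ and has all entries at least $\eta$, so it is a
positive element of $\cZ(P)$. The continuation of $-\log$ affects neither $A^t$ nor
$A'$. Thus, for every positive $A\in\cZ(P)$,
\[
F^t(A^t)\le F^t(A')+\zeta+\frac2{4T}\le F^t(A)+\frac1T,
\]
as line~\ref{line:min} requires. The input to this computation is short, with a length
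bound that does not depend on earlier iterates. Its running time and output length are
therefore $\poly(D,\log(T+1))$.

\paragraph{Computing the strategy.}
By Proposition~\ref{prop:lift}(iii), $x^t$ is the unique solution of the system $Ex=h$,
$x=(1-\lambda)A^tx+\lambda q$. Gaussian elimination finds it exactly in polynomial
time. The profile played is thus short, and the feedback is available to the required
accuracy in polynomial time. Every step is deterministic and uses only the player's own
polytope and feedback, together with $n$, $M$ and $T$.

\end{document}
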